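# The Price of Monotone Rewards in Online Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms delegate A/B tests to teams and reward them for the effects they measure. Soumalias, Mudd and Zaidi showed that this practice can destroy all platform value, and they gave two remedies. Sample splitting can keep nearly all of the value, but it sometimes pays less for better data. Shrinkage never does, but it guarantees only a 0.1772 fraction of the optimum at the 5% level. We determine how far this fraction can be raised. In their model of a perfectly informed, risk-neutral experimenter, we consider mechanisms that launch a null intervention with probability at most $\alpha/2$ and pay for each test a nondecreasing function of its measured effect. The best worst-case fraction is below one for every $\alpha$. It lies between 0.677 and 0.684 at $\alpha=0.05$, and it equals $(e/2+o(1))\log\log(1/\alpha)/\log(1/\alpha)$ as $\alpha\to0$. One change to shrinkage attains this asymptotic optimum and guarantees 0.63 at the 5% level: launch at the $\chi^2_1$ critical value, but give credit at the $\chi^2_3$ critical value.

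## 1 Introduction

A platform that lets teams choose their own experiments must also decide how to credit the results. Soumalias, Mudd and Zaidi [9] model this as a game in which an informed experimenter divides a traffic budget among candidate interventions. Crediting significant estimates at face value can leave the platform with nothing, because the experimenter profits from noise. At the 5% level, sample splitting with holdout fraction $\gamma$ recovers at least a $1-\gamma$ fraction of the optimal value. Their shrinkage mechanism, which charges a fee for each test, recovers about 0.1772.

The weaker mechanism has a property that the stronger one lacks: a better result never earns a smaller reward. Under sample splitting, an experimenter whose holdout estimate is negative would prefer her test to have failed. This matters when teams can see their data and control the treatment, since a result is usually easy to spoil.

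We ask how much value any mechanism with such *monotone* rewards can guarantee. The mechanism may use any launch rule that respects the significance level. Its reward for a test may depend arbitrarily on that test's noise and sample size. As in [9], the experimenter knows the true effects and chooses only an allocation. We answer the question to two decimal places at the 5% level, and with the exact leading constant for strict levels.

- **Impossibility:** No such mechanism guarantees 0.684 of the optimum at $\alpha=0.05$, or more than $(e/2+o(1))\log\log(1/\alpha)/\log(1/\alpha)$ as $\alpha\to0$. For scale-free mechanisms, which apply the same rule to every $z$-score, the asymptotic bound holds at every fixed budget. So does a bound of $3/4$ at $\alpha=0.05$.
- **Two Thresholds:** Keep the usual launch rule, but compute the shrinkage reward at a stricter threshold. This matches the asymptotic bound. At $\alpha=0.05$ it gives credit only to positive results with a two-sided $p$-value below about 0.0052, and the guarantee rises from 0.1772 to 0.63.
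- **A Flat Prize:** Paying a fixed number of standard errors for moderately strong results raises the guarantee at $\alpha=0.05$ to 0.677. Neither construction uses holdout traffic.

The guarantee of shrinkage at the usual level can therefore be almost quadrupled while keeping rewards monotone, and almost all of the remaining loss is forced by monotonicity.

## 2 Related Work

The model and benchmark come from [9], whose factor of 0.1772 is the best previous guarantee we know for monotone rewards in this game. We also borrow their method of proving a guarantee by bounding the ratio of expected reward to expected value. Kessler [6] shows that posterior-mean scoring removes the reward to noise under a correctly calibrated Gaussian prior. Our guarantees use no prior. Liu, Liu, Si and Zheng [7] find optimal worst-case profit guarantees for affine contracts under limited liability. Their agent decides whether to run one test and can be paid a share of the true effect, which our platform never observes. Bates et al. [1] design contracts that deter null agents, and Shi, Wainwright and Bates [8] study menus of tests. Menus are outside our model.

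Monotonicity is a standard restriction in contract theory, and its justification by an agent's ability to destroy output is associated with Innes [4]. Dütting, Roughgarden and Talgam-Cohen [3] study the worst-case loss of monotone contracts under moral hazard, with adversarial outcome distributions. Here outcomes are Gaussian, and the loss comes from the significance filter.

The value of a thresholded launch decision has no well-behaved unbiased estimator [10, 2]. Chen et al. [2] make the bias arbitrarily small by applying Stein's identity [11] to a smoothed threshold. Our Lemma 2 shows that a nondecreasing estimator must have relative bias bounded away from zero. Our bounds at $\alpha=0.05$ also use the classical rule of signs for Laplace transforms [5].

## 3 Formal Model

An *instance* consists of an integer budget $B\ge1$ and finitely many interventions with effects $\mu_i\in\mathbb R$ and unit variances $\sigma_i^2>0$. A risk-neutral experimenter knows the instance and chooses integers $b_i\ge0$ with $\sum_i b_i\le B$. A test with $b>0$ units has standard error $s=\sigma/\sqrt b$ and $z$-score
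$$Z=\hat\mu/s\sim\mathcal N(\lambda,1),\qquad \lambda=\mu/s .$$
We write $\mathbb E_\lambda$ for expectation under this law, and $\phi,\Phi,\overline\Phi$ for the standard normal density, distribution function and tail.

Fix $\alpha\in(0,1)$ and define $c>0$ by $\overline\Phi(c)=\alpha/2$. The *standard launch rule* launches when $Z>c$. The platform receives the true effect of each launch, so under this rule a test has expected value $s\,v(\lambda)$, where
$$v(\lambda)=\lambda\,\Phi(\lambda-c).$$
The benchmark $\mathrm{OPT}$ is the largest total expected value of an allocation under the standard rule.

**Mechanisms.** For each pair $(\sigma,b)$, a mechanism specifies a launch probability $\psi_{\sigma,b}(Z)\in[0,1]$ and a reward $s\,g_{\sigma,b}(Z)$, which may be negative. We require
$$\mathbb E_0\psi_{\sigma,b}\le\alpha/2,\qquad \mathbb E_\lambda|g_{\sigma,b}|<\infty\quad\text{for all }\lambda\in\mathbb R .$$
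Rewards add across tests. Untested interventions are neither launched nor rewarded. By the Neyman–Pearson lemma, a test with $\lambda\ge0$ has expected value at most $s\,v(\lambda)$ under any mechanism.

Rules that use random coins or unit-level Gaussian data are included. Since $Z$ is sufficient, we can replace such rules by their conditional expectations given $Z$ without changing any expected payoff.

A mechanism is *monotone* if every $g_{\sigma,b}$ is nondecreasing. It is *scale-free* if $\psi$ and $g$ do not depend on $(\sigma,b)$. All three mechanisms in [9] are scale-free. Shrinkage uses the standard launch rule and $g(z)=z\mathbf 1\{z>c\}-\phi(c)$.

**Guarantees.** The *guarantee* of a mechanism is the largest $\rho\in[0,1]$ such that, on every instance, every experimenter-optimal allocation has expected value at least $\rho\cdot\mathrm{OPT}$. It is zero if there is no such $\rho$. The *guarantee at budget $B$* considers only instances with that budget. Let $\rho^*_\alpha$ be the supremum of the guarantees of monotone mechanisms.

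**Why Monotone Rewards.** Suppose the experimenter can inspect a test's data and then lower all of its outcomes by a common amount. When she does so optimally, her reward is the running maximum of the announced reward, which is monotone. If the launch rule is nondecreasing in $Z$, the significance constraint continues to hold. Hence the mechanism actually in force is monotone, provided her best response exists and has finite expected reward. A platform that can rule out such tampering does not need this restriction.

## 4 Theoretical Results

### 4.1 Monotone Rewards Must Give Up Platform Value

We begin with the limit on all monotone mechanisms. For small $\alpha$, write
$$\Lambda(\alpha)=\frac e2\cdot\frac{\log\log(1/\alpha)}{\log(1/\alpha)} .$$
Since $c^2\sim2\log(1/\alpha)$, we have $\Lambda(\alpha)\sim 2e\log c/c^2$ as $\alpha\to0$.

**Theorem 1 (Impossibility).**

(a) $\rho^*_\alpha<1$ for every $\alpha\in(0,1)$.

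(b) $\rho^*_{0.05}<0.684$.

(c) $\rho^*_\alpha\le(1+o(1))\Lambda(\alpha)$ as $\alpha\to0$.

Appendix A.1 contains the proof. A monotone reward is a mixture of bonuses for passing thresholds. Low thresholds pay too much for very weak effects, and high thresholds pay too much for strong ones. Once both are limited, no mixture pays enough for the effects in between, so the experimenter passes over them.

The proof uses two interventions competing for one unit of traffic. For scale-free mechanisms, a larger budget does not remove the obstruction.

**Theorem 2 (Every Budget).** For every $B\ge1$, the guarantee at budget $B$ of a scale-free monotone mechanism is at most $3/4$ when $\alpha=0.05$. As $\alpha\to0$, it is at most $(1+o(1))\Lambda(\alpha)$, uniformly in $B$ and in the mechanism.

See Appendix A.2 for the proof.

### 4.2 The Two-Threshold Mechanism

Shrinkage makes null interventions break even, but it overpays small positive effects by a factor of about 5.58 at $\alpha=0.05$. A stricter threshold for credit corrects this.

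**Two-Threshold Mechanism.** Let $k>c$ solve
$$k\phi(k)+\overline\Phi(k)=\alpha/2 .$$
The left side is $\int_k^\infty z^2\phi(z)\,dz$, so $k^2$ is the upper $\alpha$ quantile of $\chi^2_3$. Launch when $Z>c$, and for each test pay
$$\hat\mu\,\mathbf 1\{Z>k\}-s\,\phi(k).$$

**Theorem 3 (Two Thresholds).** This mechanism is monotone and scale-free, and its expected reward has the sign of the true effect. Its guarantee is at least
$$\frac{\beta}{1+\beta},\qquad\text{where }\ \beta=e\,k(k-c)\,\frac{\phi(k)}{\phi(c)} .$$
This bound is asymptotic to $\Lambda(\alpha)$ as $\alpha\to0$. At $\alpha=0.05$, the guarantee exceeds $0.63$.

Moreover, there is a randomized launch rule of the same level under which the same rewards satisfy the same bounds, and expected reward equals expected platform value for every allocation.

Appendix A.3 gives the proof. The last statement recovers the perfect alignment that [9] obtains from sample splitting, now with monotone rewards.

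### 4.3 The Prize Mechanism

At the 5% level, flattening the reward closes nearly all of the remaining gap.

**Prize Mechanism.** Launch when $Z>c$, and for each test pay $s\,g(Z)$, where
$$g(z)=\max\{4.6,\ z-2\}\,\mathbf 1\{z>2.93\}-C_0 .$$
The fee $C_0\approx0.0078$ is chosen so that $\mathbb E_0g=0$.

**Theorem 4 (Flat Prize).** At $\alpha=0.05$, the prize mechanism is monotone and has guarantee greater than $0.677$.

The proof is in Appendix A.4. Theorems 1, 3 and 4 together give the main result.

**Corollary 5 (The Price of Monotonicity).** We have $0.677<\rho^*_{0.05}<0.684$, and $\rho^*_\alpha\sim\Lambda(\alpha)$ as $\alpha\to0$.

## 5 Numerical Evaluation

The table shows expected reward per unit of expected platform value at $\alpha=0.05$. The three signal strengths are those used to prove Theorem 1(b).

| Mechanism | $\lambda\to0$ | $\lambda=1.1$ | $\lambda=3.9$ | Guarantee |
|---|---|---|---|---|
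| Shrinkage [9] | 5.58 | 2.01 | 1.00 | $\approx0.1772$ |
| Two thresholds | 1.00 | 0.64 | 0.94 | $>0.63$ |
| Flat prize | 1.00 | 0.69 | 1.01 | $>0.677$ |
| Any monotone mechanism | | | | $<0.684$ |

The factor in [9] is exact for shrinkage, and it is at most $1/(1+c^2)$ at every level (see the remark after Lemma 1). Moving the credit threshold therefore improves it by a factor of at least $(e-o(1))\log\log(1/\alpha)$.

The proofs at $\alpha=0.05$ use no simulation or numerical optimization. They reduce each claim to a few evaluations of closed-form expressions in $\phi$ and $\Phi$, which are listed in the appendix.

## 6 Conclusion

Monotone rewards cost about a third of platform value in the worst case at the 5% level, and almost all of it at very strict levels. Separating the threshold for credit from the threshold for launch is asymptotically the best response to this constraint.

Theorem 1 takes the worst case over all budgets and noise levels. For a fixed large budget, our bounds cover only scale-free mechanisms. They also do not cover mechanisms that collect reports from the experimenter or use information about untested candidates.

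## References

[1] S. Bates, M. I. Jordan, M. Sklar and J. A. Soloff. Principal-agent hypothesis testing. arXiv:2205.06812, 2022.

[2] J. Chen, L. Lei, T. Sudijono, L. Sun and T. Xie. Compound selection decisions: An almost SURE approach. arXiv:2511.11862, 2025.

[3] P. Dütting, T. Roughgarden and I. Talgam-Cohen. Simple versus optimal contracts. *ACM Conference on Economics and Computation*, 2019.

[4] R. D. Innes. Limited liability and incentive contracting with ex-ante action choices. *Journal of Economic Theory* 52, 1990.

[5] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[6] R. Kessler. Rewarding noise: Incentives in decentralized A/B testing. arXiv:2610.19512, 2026.

[7] C. Liu, H. Liu, N. Si and Z. Zheng. False positives and innovation incentives: Contracting for noisy experimentation. arXiv:2611.33916, 2026.

[8] F. C. Shi, M. J. Wainwright and S. Bates. Instance-adaptive hypothesis tests with heterogeneous agents. arXiv:2510.21178, 2025.

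[9] E. Soumalias, R. Mudd and A. Zaidi. Incentive alignment in online experimentation. arXiv:2610.05922, 2026.

[10] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18, 1989.

[11] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1981.

## A Supplementary Material

Let $\mathcal G$ be the set of nonconstant nondecreasing functions $g$ with $\mathbb E_\lambda|g|<\infty$ for all $\lambda$. For $g\in\mathcal G$, put
$$F(\lambda)=\mathbb E_\lambda g-\mathbb E_0g,\qquad q(\lambda)=\frac{F(\lambda)}{v(\lambda)}\ \ (\lambda>0),\qquad q(0)=\frac{F'(0)}{v'(0)} .$$
Here $v'(0)=\alpha/2$, and $q$ is continuous on $[0,\infty)$.

Let $D_z(\lambda)=\Phi(z)-\Phi(z-\lambda)$. For $\lambda\ge0$,
$$F(\lambda)=\int D_z(\lambda)\,dg(z),\qquad F'(\lambda)=\int\phi(z-\lambda)\,dg(z)>0. \tag{1}$$
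The first identity is Tonelli's theorem applied to $g(W+\lambda)-g(W)$, with $W$ standard normal. The second follows by dominated convergence. Indeed, for $|\lambda|\le R$, the function $\phi(z-\lambda)$ is at most a constant times $\Phi(z+R+1)-\Phi(z-R-1)$, which is $dg$-integrable.

### A.1 Proof of Theorem 1

For $0<x<y$, define
$$U(x,y)=\sup_{g\in\mathcal G}\frac{q(x)}{\max\{q(0),q(y)\}} .$$
The theorem follows from the next two lemmas. The first shows that letting the reward depend on the noise level does not help a mechanism evade $U$.

**Lemma 1.** $\rho^*_\alpha\le U(x,y)$ for all $0<x<y$.

*Proof.* Take a monotone mechanism with guarantee $\rho>0$. Set $B=1$ and $r_\sigma(\lambda)=\sigma\,\mathbb E_\lambda g_{\sigma,1}$. Consider two interventions $(\lambda\sigma,\sigma)$ and $(\lambda'\sigma',\sigma')$, with $\lambda\ge0$ and $\lambda'>0$, and suppose that
$$\sigma v(\lambda)<\rho\,\sigma'v(\lambda').$$
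Testing nothing and testing the first intervention both give less than $\rho\cdot\mathrm{OPT}$. Testing the second must therefore be the experimenter's unique optimum, so $r_\sigma(\lambda)<r_{\sigma'}(\lambda')$.

Taking $\lambda=0$ and $\sigma=\sigma'$ shows that $g_{\sigma,1}\in\mathcal G$. Write $q_\sigma$ for its function $q$. Taking $\lambda=0$ and $\lambda'\downarrow0$ gives $r_\sigma(0)\le r_{\sigma'}(0)$ for all $\sigma,\sigma'$. Thus $r_\sigma(0)$ does not depend on $\sigma$. Subtracting this constant, we obtain, for $0<\tau<\rho$ and $\lambda,\lambda'>0$,
$$\sigma v(\lambda)=\tau\sigma'v(\lambda')\quad\Longrightarrow\quad \tau\,q_\sigma(\lambda)<q_{\sigma'}(\lambda'). \tag{2}$$

Let $Q=\limsup_{\sigma\to0}q_\sigma(x)$. We apply (2) in three ways.

1. Fix $\lambda=x$ and $\sigma'=1$, and let $\sigma\to0$, so that $\lambda'\to0$. This gives $\tau Q\le q_1(0)$, so $Q<\infty$.
2. Fix $\sigma$ and $\lambda'=x$, and let $\lambda\to0$, so that $\sigma'\to0$. This gives $\tau q_\sigma(0)\le Q$ for every $\sigma$. In particular, $Q>0$.
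3. Fix $\lambda=y$ and $\lambda'=x$, and let $\sigma\to0$, so that $\sigma'\to0$. This gives $\tau\limsup_{\sigma\to0}q_\sigma(y)\le Q$.

By definition, $q_\sigma(x)\le U(x,y)\max\{q_\sigma(0),q_\sigma(y)\}$. Taking upper limits gives $Q\le U(x,y)Q/\tau$. Hence $\tau\le U(x,y)$, and we let $\tau\uparrow\rho$. ∎

*Remark.* For a scale-free monotone mechanism, (2) gives $\rho\le\inf q/\sup q$. For shrinkage this is the constant of [9, Theorem 5], which is therefore tight. In that case $q(0)=1+c\phi(c)/\overline\Phi(c)\ge1+c^2$, and $q(\lambda)\to1$ as $\lambda\to\infty$. So the guarantee of shrinkage is at most $1/(1+c^2)$.

**Lemma 2.**

(a) For every $\alpha$ there are $0<x<y$ with $U(x,y)<1$.

(b) At $\alpha=0.05$, we have $U(1.1,3.9)<0.684$ and $U(0.5,3.9)<0.745$.

(c) As $\alpha\to0$, we have $U\big(c/(2\log c),\,2c\big)\le(1+o(1))\,2e\log c/c^2$.

*Proof of (a).* Put
$$\omega(\lambda)=\frac{v'(\lambda)}{\phi(c-\lambda)}=\lambda+\int_0^\infty e^{(\lambda-c)t-t^2/2}\,dt,\qquad m_j=\int_0^\infty t^je^{-ct-t^2/2}\,dt .$$
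Integration by parts gives $m_2=m_0-cm_1\le m_0$. Also $m_0-m_1\le\int_0^1(1-t)\,dt<1$. Thus
$$\omega(0)\omega''(0)=m_0m_2<(1+m_1)^2=\omega'(0)^2 .$$
So there are $y,\kappa>0$ with $(\log\omega)''\le-\kappa$ on $[0,y]$. Let $x=y/2$.

For $g\in\mathcal G$, the function $F'(\lambda)/\phi(c-\lambda)$ is a mixture of exponentials by (1), so it is log-convex. Hence $f=F'/v'$ satisfies $(\log f)''\ge\kappa$ on $[0,y]$.

Normalize $\max\{q(0),q(y)\}=1$, and suppose that $q(x)\ge1-\varepsilon$ for some $\varepsilon>0$. Then $f(0)\le1$. Cauchy's mean value theorem gives $u\in(x,y)$ with
$$f(u)=\frac{F(y)-F(x)}{v(y)-v(x)}\le1+C\varepsilon,\qquad C=\frac{v(x)}{v(y)-v(x)} .$$
Strong convexity of $\log f$ now gives $f(\lambda)\le(1+C\varepsilon)e^{-\kappa\lambda(x-\lambda)/2}$ on $[0,x]$. Integrating against the probability density $v'(\lambda)/v(x)$ on $[0,x]$ yields $1-\varepsilon\le(1+C\varepsilon)\delta$, where $\delta<1$ does not depend on $g$. This is false for a sufficiently small $\varepsilon$ depending only on $\alpha$.

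*Proof of (b).* Take $y=3.9$ and $a\in(0,1)$. Define
$$T(z)=\frac{D_z(x)-aD_z(y)}{\phi(z)}=\int_0^y e^{zu-u^2/2}\big(\mathbf 1\{u<x\}-a\big)\,du .$$
The function $e^{-zx}T'(z)$ is strictly decreasing, because $(u-x)(\mathbf 1\{u<x\}-a)<0$ for $u\ne x$. If $T'(2.9)>0>T'(2.95)$, the global maximum of $T$ therefore lies in $[2.9,2.95]$, and
$$\sup_zT(z)\le T(2.9)+0.05\,e^{0.05x}\,T'(2.9).$$
The derivative has the closed form
$$T'(z)=zT(z)+1-a-\frac{\phi(z-x)-a\phi(z-y)}{\phi(z)} .$$
We obtain the following rounded values and the resulting upper bounds $A$ on $\sup T$.

| $x$ | $a$ | $T(2.9)$ | $T'(2.9)$ | $T'(2.95)$ | $A$ |
|---|---|---|---|---|---|
| 1.1 | 1/90 | 4.1557 | 0.229 | −0.214 | 4.17 |
| 0.5 | 0.0008 | 0.9509 | 0.027 | −0.012 | 0.953 |

Integrating $D_z(x)\le A\phi(z)+aD_z(y)$ against $dg$ gives $F(x)\le AF'(0)+aF(y)$. Therefore
$$U(x,3.9)\le\frac{0.025A+a\,v(3.9)}{v(x)} .$$
Both claims follow from $v(3.9)<3.7979$, $v(1.1)>0.21439$ and $v(0.5)>0.03607$.

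*Proof of (c).* Let $c$ be large, and put $\theta=1/(2\log c)$, $x=\theta c$ and $y=2c$. Define
$$G_z(\lambda)=\frac{D_z(\lambda)}{\phi(z)}=\int_0^\lambda e^{zu-u^2/2}du,\qquad H(z)=\frac{G_z(x)}{G_z(y)^\theta}=\frac{D_z(x)}{\phi(z)^{1-\theta}D_z(y)^\theta},$$
$$J=\frac{\phi(c-x)}{\phi(c)^{1-\theta}}=(2\pi)^{-\theta/2}e^{\theta(1-\theta)c^2/2}.$$
We show that $\sup H\le(1+o(1))J/c$ by considering three ranges.

1. Suppose $z\le c/4$. Then $H(z)\le G_z(x)^{1-\theta}\le xe^{\theta c^2/4}$. This is $o(J/c)$, since $\theta c^2/\log c\to\infty$.

2. Suppose $c/4\le z\le c$. Then $D_z(y)\ge\Phi(c/4)-\Phi(-c)\to1$ and $D_z(x)\le\phi(z-x)/(z-x)$. Completing the square gives, uniformly in this range,
$$H(z)\le(1+o(1))\,\frac{J\,e^{-\theta(c-z)^2/2}}{z-x}.$$
This is at most $(1+o(1))J/c$ when $z\ge c-\sqrt c$. Otherwise it is $O(e^{-\theta c/2}J/c)=o(J/c)$.

3. Suppose $z\ge c$. The derivative $\partial_z\log G_z(\lambda)$ is the mean of $\mathcal N(z,1)$ conditioned on $[0,\lambda]$. It is at most $x$ for $\lambda=x$, and at least $c$ for $\lambda=2c$. Thus $(\log H)'\le x-\theta c=0$, and $H(z)\le H(c)$.

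By (1) and Hölder's inequality,
$$F(x)\le(\sup H)\,F'(0)^{1-\theta}F(y)^\theta .$$
We have $v'(0)\le\phi(c)/c$, $v(y)\le2c$ and $v(x)\sim x\phi(c-x)/c$. Hence
$$U(x,y)\le(1+o(1))\,\frac Jc\Big(\frac{\phi(c)}c\Big)^{1-\theta}\frac{(2c)^\theta\,c}{x\,\phi(c-x)}=(1+o(1))\frac{c^{2\theta}}{\theta c^2}=(1+o(1))\frac{2e\log c}{c^2}.\qquad∎$$

### A.2 Proof of Theorem 2

Take a scale-free monotone mechanism with guarantee $\rho>0$ at budget $B$.

*Nulls break even.* If $\mathbb E_0g<0$, a lone intervention with sufficiently small $\mu/\sigma>0$ is never tested. If $\mathbb E_0g>0$, use the example of [9, Theorem 1]: one positive intervention and $B$ nulls of very large variance. Any units given to the positive intervention would earn more as one-unit tests of untested nulls. In both cases the value is zero while $\mathrm{OPT}>0$. Hence $\mathbb E_0g=0$. Also $g$ is nonconstant, since otherwise testing nothing would always be optimal.

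*Fillers.* Let $\ell>0$ satisfy
$$\Phi(\ell\sqrt B-c)\le2\Phi(\ell-c).$$
This holds for every $\ell\ge c$ and for all sufficiently small $\ell$. Given $w>0$, a *filler* is an intervention with $\sigma=w/v(\ell)$ and $\mu=\ell\sigma$. A one-unit test of a filler earns expected reward $wq(\ell)$. By the choice of $\ell$, a $b$-unit test of a filler has value at most $bw$.

Suppose an instance contains $B$ fillers. In an experimenter-optimal allocation, every $b$-unit test of a non-filler has
$$\text{expected reward}\ \ge\ b\,w\,q(\ell), \tag{3}$$
because its units could be moved to $b$ untested fillers.

*The case $\alpha=0.05$.* Suppose $\rho>3/4$. Take $B$ copies of $(\mu,\sigma)=(0.5,1)$ and $B$ fillers with $w=\frac34v(0.5)$. Then $\mathrm{OPT}\ge Bv(0.5)$.

Since $c\le2$, the function $p(b)=\Phi(\sqrt b/2-c)$ is concave on $[0,\infty)$ [9, proof of Theorem 3]. As $p(1)\approx0.07215$ and $p(2)\approx0.10513$, for $b\ge2$ we have
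$$p(b)/b\le p(2)/2<0.73\,p(1).$$
So every test other than a one-unit test of a copy has value at most $\frac34v(0.5)$ per unit. An experimenter-optimal allocation must therefore contain a one-unit test of a copy. By (3), $q(0.5)\ge\frac34q(\ell)$. Taking $\ell=3.9$ and $\ell\downarrow0$ gives $U(0.5,3.9)\ge3/4$, contrary to Lemma 2(b).

*The case $\alpha\to0$.* We may assume that $\tau=\rho-c^{-2}$ is positive. Let $x=c/(2\log c)$. Take one intervention $(x,\sqrt B)$ and $B$ fillers with $w=\tau v(x)/B$.

Here $\mathrm{OPT}\ge v(x)$, and the fillers contribute at most $\tau v(x)$. In an experimenter-optimal allocation, the first intervention must therefore receive a share $t>0$ of the budget satisfying
$$\overline\Phi(c-x\sqrt t)\ge c^{-2}\,\overline\Phi(c-x).$$
Since $\overline\Phi(u+h)\le e^{-uh}\overline\Phi(u)$ for $u,h\ge0$, this implies
$$1-\sqrt t\le\eta:=\frac{2\log c}{x(c-x)}=o(1).$$
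The expected reward from this intervention is $t^{-1/2}F(x\sqrt t)\le t^{-1/2}v(x)q(x)$. By (3), it is at least $t\tau v(x)q(\ell)$. Thus $q(x)\ge(1-\eta)^3\tau q(\ell)$. Taking $\ell=2c$ and $\ell\downarrow0$ gives
$$\rho\le c^{-2}+(1-\eta)^{-3}\,U(x,2c).$$
The right side depends only on $\alpha$, and Lemma 2(c) completes the proof. ∎

### A.3 Proof of Theorem 3

We use two lemmas. The first is the argument of [9, Theorem 5].

**Lemma 3.** Let $g\in\mathcal G$ satisfy $\mathbb E_0g=0$ and $0<m\le q\le M$ on $(0,\infty)$. The scale-free mechanism with reward $g$ and the standard launch rule has guarantee at least $m/M$.

*Proof.* The function $F$ is strictly increasing and $F(0)=0$. So neither party's optimum tests a negative effect, and null tests contribute nothing to either party. For an experimenter optimum $\mathbf b_E$ and a platform optimum $\mathbf b_P$, the expected totals satisfy
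$$M\cdot\text{value}(\mathbf b_E)\ge\text{reward}(\mathbf b_E)\ge\text{reward}(\mathbf b_P)\ge m\cdot\mathrm{OPT}.\qquad∎$$

**Lemma 4.** Let $g\in\mathcal G$ satisfy $\mathbb E_0g=0$, and let $t>0$. Suppose that $h_t(z)=tz\mathbf 1\{z>c\}-g(z)$ is nonzero almost everywhere and changes sign at exactly $n$ points. Then $q(\lambda)=t$ has at most $n+1$ positive solutions.

*Proof.* Since $v(\lambda)=\mathbb E_\lambda[Z\mathbf 1\{Z>c\}]-\phi(c-\lambda)$,
$$e^{\lambda^2/2}\big(tv(\lambda)-F(\lambda)\big)=\int e^{\lambda z}h_t(z)\phi(z)\,dz-t\phi(c)e^{c\lambda}.$$
Let $z_1,\dots,z_n$ be the sign changes, and apply $(\partial_\lambda-c)^2\prod_j(\partial_\lambda-z_j)$. The last term disappears, and the integrand becomes single-signed. The resulting function has no real zeros. By Rolle's theorem, each first-order factor reduces the number of distinct real zeros by at most one. Hence $tv-F$ has at most $n+2$ real zeros, one of which is $\lambda=0$. ∎

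We also use the elementary interpolation bound: if $u''\le K$ on an interval of length $\Delta$, with $K\ge0$, and $u\ge0$ at both endpoints, then throughout the interval
$$u\ge-K\Delta^2/8. \tag{4}$$

Now let $g(z)=z\mathbf 1\{z>k\}-\phi(k)$. Then $g\in\mathcal G$ and $\mathbb E_0g=0$, so the expected reward has the sign of the effect. By (1) and the definition of $k$,
$$F'(\lambda)=k\phi(k-\lambda)+\Phi(\lambda-k),\qquad F'(0)=\alpha/2 .$$

*No positive effect is overpaid.* Define
$$\psi(z)=\begin{cases}\phi(k)\,\Phi(z)/\phi(z),&z\le k,\\[2pt] 1-\phi(k)\,\overline\Phi(z)/\phi(z),&z>k.\end{cases}$$
This function is continuous. It takes values in $[0,1]$, because $\Phi/\phi$ is increasing and $\overline\Phi/\phi$ is decreasing. For $z\ne k$ we have $(\psi\phi)'=-g\phi$. Integration by parts against $e^{\lambda z}$ gives
$$F(\lambda)=\lambda\,\mathbb E_\lambda\psi\qquad(\lambda\in\mathbb R). \tag{5}$$
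In particular, $\mathbb E_0\psi=F'(0)=\alpha/2$. The Neyman–Pearson lemma gives $\mathbb E_\lambda\psi\le\Phi(\lambda-c)$ for $\lambda>0$. Hence $q\le1$, and by Lemma 3 the guarantee is at least $\inf q$.

If the platform launches with probability $\psi(Z)$ instead, then (5) says that expected reward equals expected value. The experimenter's optimal expected reward is still at least $(\inf q)\cdot\mathrm{OPT}$. This proves the last statement of the theorem once we have bounded $\inf q$.

*A bound at every level.* Since $e^u\ge eu$, for $\lambda\ge0$ we have
$$F'(\lambda)\ge k\,\frac{\phi(k)}{\phi(c)}\,e^{(k-c)\lambda}\phi(c-\lambda)\ge\beta\lambda\,\phi(c-\lambda).$$
Next,
$$\frac{F'(\lambda)-\Phi(\lambda-c)}{\phi(k-\lambda)}=k-\int_c^k e^{(z-k)\lambda}\frac{\phi(z)}{\phi(k)}\,dz$$
is increasing in $\lambda$ and vanishes at $0$. So $F'(\lambda)\ge\Phi(\lambda-c)$ for $\lambda\ge0$. Together these give
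$$v'(\lambda)=\Phi(\lambda-c)+\lambda\phi(c-\lambda)\le(1+1/\beta)F'(\lambda).$$
Integrating from $0$ yields $q\ge\beta/(1+\beta)$.

As $\alpha\to0$, the equation for $k$ gives $k\phi(k)\sim\phi(c)/c$. Equivalently,
$$(k^2-c^2)/2=\log(kc)+o(1).$$
Therefore $k\sim c$, $k(k-c)\sim2\log c$ and $\phi(k)/\phi(c)\sim c^{-2}$. It follows that $\beta/(1+\beta)\sim2e\log c/c^2\sim\Lambda(\alpha)$.

*The case $\alpha=0.05$.* Here $c\approx1.959964$ and $k\approx2.795483$. From $F(\lambda)=\lambda\Phi(\lambda-k)+\phi(k-\lambda)-\phi(k)$,
$$q(1.1)\approx0.63550,\qquad q(1.2)\approx0.63373,\qquad q(1.3)\approx0.63436 .$$
For $t=0.634$, the function $h_t$ changes sign only at $k$. By Lemma 4, the two solutions of $q=t$ in $(1.1,1.3)$ are the only positive ones. Thus $q>0.634$ outside that interval.

On $[1,1.3]$ we have
$$v''(\lambda)=\big(2+\lambda(c-\lambda)\big)\phi(c-\lambda)\ge2\phi(0.96)>0.5 .$$
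On $[1.1,1.3]$ we have
$$F''(\lambda)=\big(1+k(k-\lambda)\big)\phi(k-\lambda)\le\big(1+k(k-1.1)\big)\phi(k-1.3)<0.75 .$$
Apply (4) to $F-0.6337v$ with $K=0.44$ and $\Delta=0.1$. Since $v>0.214$ on $[1.1,1.3]$, we get $q\ge0.6337-0.00055/0.214>0.631$ there. ∎

### A.4 Proof of Theorem 4

The reward is $g(z)=4.6\cdot\mathbf 1\{z>2.93\}+(z-6.6)_+-C_0$, which is nondecreasing. With $L(u)=\phi(u)-u\overline\Phi(u)$,
$$F(\lambda)=4.6\,D_{2.93}(\lambda)+L(6.6-\lambda)-L(6.6),$$
$$F''(\lambda)=4.6\,(2.93-\lambda)\,\phi(2.93-\lambda)+\phi(6.6-\lambda).$$
We have $q(\lambda)\to1$ as $\lambda\to\infty$, and the following rounded values.

| $\lambda$ | 0 | 1 | 1.05 | 1.1 | 3.7 | 3.8 | 3.9 |
|---|---|---|---|---|---|---|---|
| $q(\lambda)$ | 1.00355 | 0.68531 | 0.68482 | 0.68509 | 1.00822 | 1.00926 | 1.00834 |

*Lower bound on $q$.* Let $t=0.685$. Then $h_t$ is positive for $z\le2.93$. On $z>2.93$, its maximum is $6.6t+C_0-4.6<0$. By Lemma 4, the equation $q=t$ has at most two positive solutions. The table places both in $(1,1.1)$, so $q>0.685$ outside that interval.

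On $[1,1.1]$ we have $F''<0.75$, $v''>0.5$ and $v>0.168$. Applying (4) to $F-0.6848v$ with $K=0.44$ and $\Delta=0.05$ gives
$$q\ge0.6848-0.0001375/0.168>0.6839 .$$

*Upper bound on $q$.* Let $t=1.009$. Then $h_t$ changes sign exactly twice, at $2.93$ and at $(4.6-C_0)/t$. So $q=t$ has at most three positive solutions, and at least two lie in $(3.7,3.9)$. We have $q<t$ at $0$, at $3.7$, at $3.9$ and near infinity. A value above $t$ outside $[3.7,3.9]$ would thus create two more solutions. Hence $q\le1.009$ outside that interval.

On $[3.7,3.9]$ we have $v''<0$, $F''\ge-4.6\phi(1)>-1.12$ and $v>3.5$. Applying (4) to $1.0093v-F$ with $K=1.12$ and $\Delta=0.1$ gives
$$q\le1.0093+0.0014/3.5=1.0097 .$$

By Lemma 3, the guarantee is at least $0.6839/1.0097>0.677$. ∎
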